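# Convergence of Markov chain approximations to equilibrium strategies for time-inconsistent control of nondegenerate diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the backward-induction equilibria of Markov chain approximations to time-inconsistent control problems. The criterion may be mean-variance, non-exponentially discounted or state-dependent. Drift and volatility are both controlled, and the dimension and horizon are arbitrary. We assume a compact action set, continuous coefficients with standard growth, and a bounded, locally nondegenerate covariance. The chain is parabolically scaled and has locally finite range, and its probabilities of staying put and of moving to each nearest neighbour are locally bounded below. We prove that every sequence of discrete equilibria has a subsequence converging to a relaxed closed-loop strategy that satisfies the equilibrium condition outside a Lebesgue null set. No solution of the extended HJB equation is assumed, and no concavity. For bounded regular data and the standard stencil, if a classical solution with a quadratic optimality gap exists, the whole sequence converges to it at an algebraic rate. The first theorem can fail at the largest monotone time step. It applies to mean-variance selection with dynamic attention whenever the filtered state is nondegenerate.

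**Keywords:** Mean-variance; Equilibrium strategy; Extended HJB equation; Markov chain approximation; Dynamic attention.

## 1. Introduction

Dynamic mean-variance (MV) selection does not obey Bellman's principle. Following Strotz [20], one treats the investor at different dates as different players and looks for a closed-loop equilibrium. Björk, Khapko and Murgoci [1] describe such equilibria by an extended Hamilton–Jacobi–Bellman (HJB) equation. They obtain it as a formal limit of discrete games and leave the justification of this limit open.

Zhang, Jin, Wei and Yin [23] proposed solving the extended HJB equation by the Markov chain method of Kushner and Dupuis [10]. Their investor controls the volatility of wealth through her portfolio, and the volatility of a Wonham filter through her attention to news. The convergence proof in [23] concerns the infimum of the cost over all controls, which is the precommitted value. Backward induction computes a different object, the equilibrium of the chain. An equilibrium optimizes no single functional, so the usual comparison with a nearly optimal control is not available.

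Several convergence results for equilibria are known. Czichowsky [2] treats MV selection with linear wealth dynamics. Yong [22] and Nguwi and Privault [15] treat uncontrolled volatility. Desmettre [3] allows controlled volatility and proves first-order convergence of games with exact diffusion transitions. He assumes that a smooth equilibrium exists, with interior controls and a strongly concave Hamiltonian.

Lü, Ma and Wang [12, 13] study controlled volatility when preferences depend only on the initial time. They prove global well-posedness in a smooth uniformly elliptic setting. Under local ellipticity they prove subsequential convergence of games with Poisson decision times. In their setting the value solves a Bellman equation with a bounded source. For the MV criterion the corresponding source is quadratic in the gradient of the conditional mean, and ellipticity alone does not bound that gradient.

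In this paper we prove convergence of the Markov chain method for equilibria without assuming that the continuous problem has a solution.

- Theorem 1 gives subsequential convergence of values, paths and controls to a relaxed closed-loop strategy that is an equilibrium at almost every point. It needs compact actions, local nondegeneracy, and a positivity condition on the transition probabilities.
- Theorem 2 shows that, for bounded regular data and the standard stencil, a classical solution with a quadratic optimality gap is the only possible limit.
- Proposition 4 shows that local consistency, monotonicity and uniform ellipticity are not sufficient. In the time-consistent theory they are.

The proof of Theorem 1 avoids gradient bounds. If an action were profitable at a point where the limit is twice differentiable, it would be profitable to first order at a fixed fraction of the nearby grid points. At all but an arbitrarily small fraction of these points, the second differences of the continuation moments are bounded. At a point with both properties the discrete player would deviate.

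The lattice estimates behind this argument are versions of the Krylov–Safonov estimate [8] and of Lin's second-derivative estimate [11]. Lattice forms of the former are due to Kuo and Trudinger [9]. We prove what we need by the sliding paraboloid method of Savin [16] and Wang [21].

Section 2 sets up the problem and Section 3 the scheme. Section 4 states the convergence theorems. Section 5 treats the attention model and the counterexample, and Section 6 concludes. The theorems are proved in the appendices.

## 2. Model

Fix $T>0$, a compact metric space $\mathcal A$ of actions, and an open set $O\subset\mathbb R^d$. Write $z=(t,y)$. The state $Y$ has drift $b(z,a)$ and nonnegative definite covariance $\Sigma(z,a)$, both defined on $[0,T]\times\mathbb R^d\times\mathcal A$. Put
$$
L^a\phi=\partial_t\phi+b(\cdot,a)\cdot D\phi+\tfrac12\operatorname{tr}\big(\Sigma(\cdot,a)D^2\phi\big),\qquad Z_s=(s,Y_s).
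$$
A probability measure in place of the superscript $a$ denotes the average over actions.

Let $\Omega$ be the space of pairs consisting of a continuous path $Y$ and a measure $ds\,\nu_s(da)$ on $[0,T]\times\mathcal A$. It carries its canonical filtration $(\mathcal F_s)$, and we take $\nu$ progressively measurable. A *control from $z$* is a law on $\Omega$ under which $Y_t=y$ and
$$
\phi(Z_s)-\int_t^sL^{\nu_r}\phi(Z_r)\,dr
$$
is a martingale for every $\phi\in C_c^\infty$. Before time $t$ the path is constant. Outside $[t,T]$ we let $\nu$ be a fixed Dirac mass.

The player at $z$ maximizes
$$
J(z;\mathsf P)=G\Big(z,\ \mathsf E\Big[\int_t^Tf^{\nu_s}(Z_s)\,ds+\Phi(Y_T)\Big]\Big),\tag{1}
$$
where $f=(f_l)_{l\ge1}$ and $\Phi=(\Phi_l)_{l\ge1}$ are sequences of real functions. We impose two conditions.

**(A1)** The coefficients $b,\Sigma$ are continuous, $\Sigma$ is bounded, and $|b|\le C(1+|y|)$. The matrix $\Sigma$ is positive definite when $y\in O$. Under every control from a point of $[0,T]\times O$, the path stays in $O$ almost surely.

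**(A2)** The functions $f_l^a(z)$ and $\Phi_l(y)$ are continuous in all variables. For some $k$, $|f_l|+|\Phi_l|\le c_l(1+|y|^k)$ with $\sum c_l<\infty$. The function $G:[0,T]\times O\times\ell^2\to\mathbb R$ is continuous and has a jointly continuous Fréchet gradient $\nabla G$ in its last argument.

**Remark 1.** Let $x$ be the first coordinate of $y$. The MV criterion $\mathsf EX_T-\frac\gamma2\operatorname{Var}X_T$ has $f=0$, $\Phi=(x,x^2,0,\dots)$ and $G(v)=v_1-\frac\gamma2(v_2-v_1^2)$.

Infinite sequences allow preferences to depend on the initial pair, as in [1]. Consider
$$
\mathsf E\Big[\int_t^TF_0^{\nu_s}(z;Z_s)\,ds+F_1(z;Y_T)\Big].
$$
Suppose that $F_0,F_1$ are defined for $z\in\mathbb R^{d+1}$. Suppose also that they and their $z$-derivatives up to order $2d+4$ are continuous and grow at most like the $k$-th power of the state, locally uniformly in $z$. Localize in $z$ by a partition of unity and expand each piece in a Fourier series. Multiply the coefficient of frequency $n$ by $(1+|n|)^{d+2}$ and by a small constant depending on the piece. The resulting sequences satisfy (A2), and the reward is recovered by a linear functional on $\ell^2$ that depends continuously on $z$.

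Diffusions with measurable coefficients need not be unique in law. A strategy therefore includes the laws that it generates.

**Definition 1.** A *relaxed closed-loop strategy* consists of a Borel map $\mu$ from $[0,T]\times O$ to the probability measures on $\mathcal A$, and a weakly continuous Markov family $(\mathsf P_z)$ of controls under which $\nu_s=\mu(Z_s)$ for almost every $s\in[t,T]$. Put
$$
g(z)=\mathsf E_z\Big[\int_t^Tf^{\nu_s}(Z_s)\,ds+\Phi(Y_T)\Big],\qquad V(z)=G(z,g(z)).
$$
A player who uses a control $\mathsf P$ on $[t,t+\varepsilon]$ and then returns to the strategy receives
$$
J_\varepsilon(z;\mathsf P)=G\Big(z,\ \mathsf E\Big[\int_t^{t+\varepsilon}f^{\nu_s}(Z_s)\,ds+g(Z_{t+\varepsilon})\Big]\Big).
$$
The strategy is an *equilibrium at $z$* if
$$
\liminf_{\varepsilon\downarrow0}\ \inf_{\mathsf P}\ \frac{V(z)-J_\varepsilon(z;\mathsf P)}{\varepsilon}\ge0.\tag{2}
$$
It is an *almost everywhere (a.e.) equilibrium* if (2) holds outside a Lebesgue null set.

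We use Krylov's estimate [6, Section 2.2]. While an Itô process stays in a bounded region with bounded coefficients and uniformly positive covariance, the expected time that $Z$ spends in a Borel set $E$ is at most $C|E|^{1/(d+1)}$. By (A1) and localization, no control from any point of $[0,T]\times O$ spends positive time in a null set. In particular, no deviation does so in the exceptional set of Definition 1.

We call $\phi$ *twice differentiable* at $z_0$ if
$$
\phi-\Pi=o(|t-t_0|+|y-y_0|^2),
$$
where $\Pi$ is the sum of a multiple of $t$ and a polynomial of degree at most two in $y$. We then set $L^a\phi(z_0)=L^a\Pi(z_0)$.

If $\sum|\vartheta_l|c_l<\infty$, write $g_\vartheta=\sum\vartheta_lg_l$, and similarly for other sequences. The Hamiltonian is
$$
H(z,a)=(L^ag_p+f_p^a)(z),\qquad p=\nabla G(z,g(z)),
$$
where $p$ is held fixed when differentiating. The extended HJB equation is
$$
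\max_aH(z,a)=0,\qquad L^{\mu}g_l+f_l^{\mu}=0\quad(l\ge1),\qquad g(T,\cdot)=\Phi.\tag{3}
$$
For the MV criterion, $H=L^aV-\frac\gamma2Dg_1^\top\Sigma\,Dg_1$.

## 3. Discrete-time approximation scheme

Let $\delta$ be the space step and $h$ the time step. We assume that $T/h$ is an integer and that $h/\delta^2\to\lambda\in(0,\infty)$ as $h\to0$. From a grid point $z=(nh,\delta i)$, under action $a$, the chain moves to $(t+h,y+\delta j)$ with probability $q(j\mid z,a)$, where $j\in\mathbb Z^d$.

**(A3)** The first and second moments of the spatial increment are $h(b+o(1))$ and $h(\Sigma+o(1))$, uniformly on compact subsets of $[0,T]\times\mathbb R^d\times\mathcal A$. They are bounded everywhere by $Ch(1+|y|)$ and $Ch$, respectively. The largest possible increment tends to zero.

**(A4)** For every compact subset of $O$ there is $\kappa>0$ such that, for $y$ in that set, all $t,a$ and all small $h$,
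$$
q(j\mid z,a)=0\ \text{ if }|j|>1/\kappa,\qquad q(j\mid z,a)\ge\kappa\ \text{ if }j\in\{0,\pm e_1,\dots,\pm e_d\}.
$$

Condition (A3) is the usual local consistency. Condition (A4) is the additional requirement.

The standard probabilities of [10] are
$$
\begin{aligned}
q(\pm e_l)&=\frac h{\delta^2}\Big[\frac12\Big(\Sigma_{ll}-\sum_{l'\ne l}|\Sigma_{ll'}|\Big)+\delta b_l^\pm\Big],\\
q(\pm(e_l+e_{l'}))&=\frac{h\,\Sigma_{ll'}^+}{2\delta^2},\qquad
q(\pm(e_l-e_{l'}))=\frac{h\,\Sigma_{ll'}^-}{2\delta^2}\qquad(l<l').
\end{aligned}\tag{4}
$$
The remaining mass is placed at $0$, and each $b_l$ is truncated at $\pm\delta^{-1/2}$. Under (A1), these probabilities satisfy (A3) and (A4) if $\lambda\sup\operatorname{tr}\Sigma<1$ and $\Sigma$ is diagonally dominant, strictly so on $O$.

**Remark 2.** Diagonal dominance can be removed by widening the stencil, as in Motzkin and Wasow [14]. Put $\Sigma^\delta=\Sigma+\sqrt\delta I$, and let $\sigma(y)$ be the minimum over $t,a$ of its least eigenvalue. Let $N=\lceil C/\sigma\rceil$. Round the columns of $N(\Sigma^\delta-\sigma I/2)^{1/2}$ to integer vectors $j_1,\dots,j_d$. Then
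$$
\Sigma^\delta-N^{-2}\sum_l j_lj_l^\top=\sigma I/2+O(1/N).
$$
For large $C$ this matrix is diagonally dominant with margin $\sigma/4$. Apply (4) to it, and give each nonzero jump $\pm j_l$ the additional probability $h/(2\delta^2N^2)$. Increments are $O(\sqrt\delta)$, and $N$ is bounded on compact subsets of $O$. Thus (A3) and (A4) hold whenever $\lambda\sup\operatorname{tr}\Sigma<1$.

The algorithm starts from $g^h(T,\cdot)=\Phi$. Given $g^h(t+h,\cdot)$, put
$$
g^{h,a}(z)=hf^a(z)+\sum_jq(j\mid z,a)\,g^h(t+h,y+\delta j).
$$
For $y\in O$, choose $a^h(z)$ so that
$$
G\big(z,g^{h,a^h(z)}(z)\big)\ge\sup_aG\big(z,g^{h,a}(z)\big)-h\eta_h,\tag{5}
$$
where $\eta_h\to0$ is a tolerance. Outside $O$ the action is arbitrary. Set
$$
g^h(z)=g^{h,a^h(z)}(z),\qquad V^h(z)=G(z,g^h(z))\quad(y\in O\text{ in the second formula}).
$$
We call $a^h$ a *discrete equilibrium*. Ties may be broken in any way.

Let $\mathsf P_z^h$ be the law on $\Omega$ of the linearly interpolated chain and its piecewise constant actions. We extend $a^h$ as a constant on each grid cell.

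## 4. Approximation of equilibrium controls

**Theorem 1.** *Assume (A1)–(A4). Every sequence of discrete equilibria with $h\to0$ has a subsequence for which there is an a.e. equilibrium $(\mu,(\mathsf P_z))$ with the following properties.*

1. *$g^h\to g$ in $\ell^2$ and $V^h\to V$, uniformly on the grid points of each compact subset of $[0,T]\times O$.*
2. *$\mathsf P^h_{z_h}\Rightarrow\mathsf P_z$ whenever grid points $z_h$ converge to $z\in[0,T]\times O$.*
3. *At almost every $z$, all the functions $g_\vartheta$ with $\vartheta\in\ell^2$ are twice differentiable, and (3) holds.*
4. *$H(z,a^h(z))\to0$ locally in Lebesgue measure. On the set where $H(z,\cdot)$ has a unique maximizer $\hat a(z)$, we have $\mu=\delta_{\hat a}$ a.e., and $a^h\to\hat a$ locally in measure.*

*If $f$ and $\Phi$ have finitely many nonzero components, as in the MV case, then (2) holds at every point of $(0,T)\times O$ at which $g$ is twice differentiable.*

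By Remark 2, a scheme to which the theorem applies exists for all data satisfying (A1) and (A2).

The next result identifies the limit when a regular equilibrium exists. We use the usual parabolic Hölder spaces, with $0<\beta<1$.

**(A5)** We have $O=\mathbb R^d$ and $\eta_h=0$. The scheme is (4), and one $\kappa$ works in (A4) for all $y$. The functions $b,\Sigma,f$ are bounded and uniformly Lipschitz in $a$, and $\Sigma$ is uniformly continuous. When its last argument ranges over a bounded set, $\nabla G$ is bounded, uniformly continuous, and uniformly Lipschitz in that argument.

**Theorem 2.** *Assume (A1)–(A5). Suppose that $\bar g\in C_b^{1+\beta/2,\,2+\beta}([0,T]\times\mathbb R^d;\ell^2)$ and a uniformly continuous law $\hat a$ satisfy $\bar g(T,\cdot)=\Phi$ and $L^{\hat a}\bar g+f^{\hat a}=0$. Put $\bar p=\nabla G(\cdot,\bar g)$, and suppose that for some $c>0$,*
$$
\langle\bar p,\,L^a\bar g+f^a\rangle(z)\le-c\operatorname{dist}(a,\hat a(z))^2\qquad\text{for all }z,a.\tag{6}
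$$
*Then, for every $\beta'<\beta$ and all small $h$, every discrete equilibrium satisfies*
$$
|g^h-\bar g|+\operatorname{dist}(a^h,\hat a)\le C_{\beta'}\,\delta^{\beta'}
$$
*at all grid points.*

Appendix A contains the lattice estimates. Theorems 1 and 2 are proved in Appendices B and C.

## 5. Two examples

### 5.1 Dynamic attention

A hidden chain has $m$ regimes and generator $(q^{ij})$. The news signal has drift $\zeta(i)\in\mathbb R^k$ in regime $i$. Its precision $\pi$ is chosen from a compact interval in $(0,\infty)$, at a fee $K(\pi)$ per unit of wealth. The portfolio $u$ lies in a compact set $U$. The filtered system of [23], written here with vector-valued news, is
$$
\begin{aligned}
dX&=\big[(\bar r-K(\pi))X+\bar\theta\cdot u\big]ds+u^\top\bar\sigma\,dW_1,\\
d\varphi^i&=\sum_jq^{ji}\varphi^j\,ds+\sqrt\pi\,\varphi^i(\zeta(i)-\bar\zeta)\cdot dW_2.
\end{aligned}
$$
Here $W_1,W_2$ are independent Brownian motions, and a bar denotes the $\varphi$-average over regimes. We assume that $K$ is continuous, and that the interest rates, excess returns and volatilities are continuous in time.

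The state is $(X,\varphi^1,\dots,\varphi^{m-1})$, and $O$ is the product of $\mathbb R$ with the open simplex. Outside the simplex we evaluate the coefficients at its nearest point.

**Corollary 3.** *Suppose that $\zeta(1),\dots,\zeta(m)$ are affinely independent, and that $u^\top\bar\sigma(t,\varphi)\ne0$ for all $t$, all $u\in U$ and all interior $\varphi$. Then Theorem 1 applies to the MV problem, for every scheme satisfying (A3) and (A4). If $K$ is strictly convex, then along the subsequence the computed attention converges locally in measure to the equilibrium attention on the set $\{xV_x>0\}$.*

*Proof.* For $c\in\mathbb R^m$,
$$
\sum_ic_i\varphi^i(\zeta(i)-\bar\zeta)=\sum_i\varphi^i(c_i-\bar c)\,\zeta(i).
$$
The weights on the right sum to zero. For interior $\varphi$, affine independence shows that the sum vanishes only if $c$ is constant. Taking $c_m=0$ shows that the covariance of the filter is positive definite. Hence so is $\Sigma$ on $O$.

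Until the exit from $O$, each $\log\varphi^i$ has bounded volatility and drift bounded below. It cannot tend to $-\infty$ in finite time, so (A1) holds.

Finally, the terms of $H$ containing $\pi$ are $-K(\pi)xV_x$ and a term linear in $\pi$, neither of which involves $u$. The maximizing $\pi$ is therefore unique where $xV_x>0$. The last assertion follows from $H(z,a^h(z))\to0$. ∎

For two regimes and scalar news with $\zeta(1)\ne\zeta(2)$, the covariance is diagonal. The probabilities (4) are then those of [23], up to the truncation of the drift. The corollary allows the wealth-proportional fee and the regime-dependent interest rate of that paper.

### 5.2 Failure at the largest time step

Take $d=2$, $T=1$, $O=\mathbb R^2$ and the criterion $\mathsf EX_1-\operatorname{Var}X_1$. There are three actions.

| Action | $b$ | $\Sigma$ |
|---|---|---|
| $+$ | $(1,0)$ | $\operatorname{diag}(3,1)$ |
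| $-$ | $(-1,0)$ | $\operatorname{diag}(1,3)$ |
| $0$ | $(1,0)$ | $\operatorname{diag}(5/2+t,\ 1/4)$ |

Use (4) with $h=\delta^2/(4+\delta)$, the largest step for which all probabilities are nonnegative. Conditions (A1)–(A4) hold, except for the lower bound on $q(0)$.

**Proposition 4.** *For all small $h$ this scheme has a discrete equilibrium with $\eta_h=0$ such that $\mathsf P^h_{(0,0)}$ converges, and the limit is not the law from $(0,0)$ of any a.e. equilibrium.*

*Proof.* Let $s=(-1)^{n+i_1+i_2}$ be the parity of the grid point, and let the player use action $s$. Actions $\pm$ have $q(0)=0$, so they preserve parity. With $\tau=1-t$, this strategy gives
$$
g_1^h=x+s\tau,\qquad V^h=x-\tau(2+\delta-h).
$$
By the law of total variance, a one-step deviation earns $\mathsf EV^h-\operatorname{Var}g_1^h$, evaluated at the next grid point. Both $+$ and $-$ earn exactly $V^h(z)$.

Action $0$ stays put, and so reverses parity, with probability $q_0=(5/4-t)/(4+\delta)$. For $\delta\le1$ we have $q_0\in[1/20,5/16]$. With $\tau'=\tau-h$, the gain from action $0$ is
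$$
h(\tau-\tfrac12)-4\tau'^2q_0(1-q_0)-4s\tau'hq_0.
$$
For $\tau\le1/5$ this is at most $h(9\tau/4-1/2)<0$. For $\tau>1/5$ it is negative once $h$ is small. Thus (5) holds.

From $(0,0)$ the chain always uses $+$, so its limit is the constant control $+$. Suppose that this law belongs to a family as in Definition 1. At positive times the state has a positive density. The Markov property and continuity then force every $\mathsf P_z$ with $t>0$ to be the constant control $+$. Using action $0$ on $[t,t+\varepsilon]$ gains $\int_t^{t+\varepsilon}(\frac12-r)\,dr$. Hence (2) fails throughout $0<t<1/2$. ∎

The example uses the freedom to break ties. It also shows why Theorem 1 needs subsequences. If action $0$ is deleted and the time step is reduced, both constant laws $+$ and $-$ are discrete equilibria on every grid.

## 6. Concluding remarks

For locally nondegenerate diffusions, condition (A4) makes the Markov chain method valid for equilibrium strategies. In general the limit is relaxed and satisfies the equilibrium condition almost everywhere. We do not prove uniqueness in this class, nor that the exceptional set is empty.

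Nondegeneracy is used throughout. In the attention model it excludes scalar news with three or more regimes, and portfolio sets containing zero. The ellipticity assumption of [23] excludes these cases as well.

## Appendix A. Lattice estimates

Here points are $z=(n,i)\in\mathbb Z\times\mathbb Z^d$. Unless stated otherwise, constants depend only on $d$ and $\kappa$. Fix $R\ge1/\kappa$ and put
$$
\begin{gathered}
Q_r(n_0,i_0)=\{0\le n-n_0\le r^2,\ |i-i_0|\le r\},\qquad Q_r=Q_r(0,0),\\
Q^*=\{2R^2\le n\le3R^2,\ |i|\le R\},\qquad \mathcal D=\{0\le n\le4R^2,\ |i|\le3R\}.
\end{gathered}
$$
Call a probability vector $q$ *admissible* if it satisfies the two conditions in (A4) and $|\sum jq(j)|\le1/R$. An admissible $q_z$ is given at each $z\in Q_{4R}$. For $w$ defined on $Q_{5R}$, put
$$
\Lambda w(z)=\sum_jq_z(j)\,w(n+1,i+j)-w(z).
$$

Let $\mathcal P_M$ be the class of paraboloids
$$
P(n,i)=M(c-n-|i-v|^2),\qquad c\le5R^2,\quad v\in\mathbb R^d,\ |v|\le4R.
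$$
Completing the square gives $\mathcal P_M+\mathcal P_{M'}\subset\mathcal P_{M+M'}$. We say that $P$ *touches* $w$ at $z$ if $w(z)\le P(z)$ and $w\ge P$ at all points of $Q_{5R}$ with strictly later time.

Put $B=17+\kappa^{-2}$. The operator $\Lambda'$ of any admissible vector satisfies $|\Lambda'P|\le BM$ on $Q_{4R}$. Consequently,
$$
\Lambda'w(z)\ge-BM\quad\text{if some }P\in\mathcal P_M\text{ touches }w\text{ at }z\in Q_{4R}.\tag{7}
$$

**Lemma A.1.** *Let $r\le R$, $K\ge0$ and $Q_r(z_0)\subset\mathcal D$. Suppose that $w\ge0$ at all times later than $n_0$, that $\Lambda w\le K$ on $Q_r(z_0)$, and that $w(z_0)\le Mr^2/8$. Then $w$ is touched by members of $\mathcal P_M$ at no fewer than $c(1+K/M)^{-d-1}r^{d+2}$ points of $Q_r(z_0)$.*

*Proof.* For $|v-i_0|\le r/4$ and $s\in[r^2/4,r^2/2]$, let
$$
P=M(n_0+s-n-|i-v|^2).
$$
Then $P(z_0)>w(z_0)$. Take a point $z=(n,i)$ with $w(z)<P(z)$ and $n\ge n_0$ maximal, choosing $z=z_0$ if $n=n_0$. Then $P$ touches $w$ at $z$. If $n>n_0$, we have $P(z)>0$, which forces $z\in Q_r(z_0)$.

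Put $u=w-P$ and $K'=K+BM$. Since $\Lambda u(z)\le K'$ and $u\ge0$ at time $n+1$,
$$
-K'\le u(z)<0,\qquad 0\le u(n+1,i\pm e_l)\le K'/\kappa.
$$
Also $P(n+1,i+e_l)-P(n+1,i-e_l)=4M(v-i)_l$. Thus $z$ determines each $v_l$ up to an interval of length $K'/(2\kappa M)$. Given $z$ and $v$, the parameter $s$ lies in an interval of length $K'/M$.

Each point therefore accounts for a set of parameters $(v,s)$ of measure at most $C(1+K/M)^{d+1}$. The whole parameter set has measure $cr^{d+2}$. ∎

**Lemma A.2.** *For every $\eta>0$ there is $M=M(d,\kappa,\eta)$ with the following property. Suppose that $w\ge0$ on $Q_{5R}$, that $\Lambda w\le1$ on $Q_{4R}$, and that $w\le R^2$ somewhere in $Q_{R/10}$. Then $w$ is touched by a member of $\mathcal P_M$ at all but a fraction $\eta$ of the points of $Q^*$. At these points $w\le5MR^2$ and (7) holds.*

*Proof.* Let $A_M$ be the set of points of $\mathcal D$ at which a member of $\mathcal P_M$ touches $w$. These sets increase with $M$, because one can add a multiple of $n_z-n-|i-i_z|^2$ to a paraboloid touching at $z=(n_z,i_z)$.

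By Lemma A.1 with $r=R/10$, the set $A_{800}$ contains a point with $n\le R^2/50$ and $|i|\le R/5$. For every $z\in Q^*$, this point lies in
$$
\mathcal K(z)=\{n\ge0,\ |i-i_z|^2\le n_z-n\}\subset\mathcal D.
$$

Let $M\ge800$ and $z\in Q^*\setminus A_M$. Take a latest point $z'=(n',i')$ of $A_M\cap\mathcal K(z)$, and put $N=n_z-n'\ge1$. Let $P\in\mathcal P_M$ touch $w$ at $z'$, and put $u=w-P$. Then $u(z')\le0$, $u\ge0$ at later times, and $\Lambda u\le2BM$. We claim that for a constant $C_*>1$,
$$
\#\Big((A_{C_*M}\setminus A_M)\cap\{|n-n_z|\le N,\ |i-i_z|\le\sqrt N\}\Big)\ge cN^{(d+2)/2}.\tag{8}
$$

*Large $N$.* Put $N'=\lfloor N/2\rfloor$, $r=\sqrt N/8$ and $c_k=i'+k(i_z-i')/N'$. Run the walk $(I_k)$ with kernels $q_z$ from $z'$, and put
$$
\rho_k=1-|I_k-c_k|^2/r^2.
$$
Stop when $\rho_k\le0$ or $k=N'$. Before stopping, the walk stays in $Q_{4R}$.

Since $N\le3R^2$, the increments of $(I_k-c_k)/r$ have size $O(N^{-1/2})$ and mean $O(1/N)$. Their second moment matrix lies between $cI/N$ and $CI/N$. The function $(1-|x|^2)_+^4$ has bounded third derivatives. Taylor's formula therefore gives, before stopping,
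$$
\begin{aligned}
\mathsf E\big[(\rho_{k+1})_+^4\mid I_k\big]-\rho_k^4
&\ge N^{-1}\big(c\rho_k^2(1-\rho_k)-C\rho_k^3\big)-CN^{-3/2}\\
&\ge-C_1N^{-1}\rho_k^4-CN^{-3/2}.
\end{aligned}
$$
Apply optional stopping to $e^{C_1k/N}(\rho_k)_+^4$. If $N$ exceeds a constant $N_0$, the walk keeps $\rho_k>0$ up to $k=N'$ with probability at least $e^{-C_1}/2$.

At the stopping time, $u$ is nonnegative and has expectation at most $2BMN$. Hence there is $z''=(n'+N',i'')$ with $|i''-i_z|\le r$ and $u(z'')\le CMN$.

The cylinder $Q_r(z'')$ lies in $\mathcal K(z)$ and is later than $z'$, so it does not meet $A_M$. Apply Lemma A.1 to $u$ on this cylinder, with a sufficiently large constant multiple of $M$ in place of $M$. Adding $P$ to the touching paraboloids proves (8).

*Small $N$.* Let $N\le N_0$. Since $|i'-i_z|_1\le|i'-i_z|^2\le N$, there is a path in $\mathcal D$ from $z'$ to $z$ with steps in $\{0,\pm e_l\}$. Along it,
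$$
u(\text{next point})\le\big(u(\text{current point})+2BM\big)/\kappa.
$$
Thus $u(z)\le CM$, and $CM(n_z+1-n-|i-i_z|^2)$ touches $u$ at $z$. So $z\in A_{C_*M}\setminus A_M$, which gives (8).

The sets in braces in (8) are balls for the parabolic metric. Vitali's covering lemma gives
$$
\#(Q^*\setminus A_M)\le C\,\#(A_{C_*M}\setminus A_M).
$$
Sum this over $M=800C_*^l$ with $0\le l<k$. The sets on the right are disjoint subsets of $\mathcal D$, so
$$
k\,\#(Q^*\setminus A_{800C_*^k})\le C\,\#Q^*.
$$
Take $k\ge C/\eta$. ∎

**Lemma A.3.** *If $|\Lambda w|\le K$ on $Q_{4R}$, then*
$$
\operatorname{osc}_{Q_{R/10}}w\le(1-c)\operatorname{osc}_{Q_{5R}}w+KR^2.
$$

*Proof.* We may take $K>0$. After changing sign and adding a constant, $w$ has minimum $0$ and maximum $\omega$ on $Q_{5R}$, and $w\ge\omega/2$ on at least half of $Q^*$. Let $w_0=\min_{Q_{R/10}}w$. Lemma A.2, applied to $w/(K+w_0/R^2)$ with $\eta=1/4$, gives
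$$
\omega/2\le5M(KR^2+w_0).
$$
The oscillation on $Q_{R/10}$ is at most $\omega-w_0$. ∎

## Appendix B. Proof of Theorem 1

Put
$$
L_h^aw(z)=\frac1h\Big[\sum_jq(j\mid z,a)\,w(t+h,y+\delta j)-w(z)\Big],\qquad D^a=L_h^ag^h+f^a.
$$
Then $D^{a^h(z)}(z)=0$, and (5) reads
$$
G(z,g^h+hD^a)-G(z,g^h)\le h\eta_h\qquad\text{for all }a.\tag{9}
$$
By (A3), $L_h^a\phi\to L^a\phi$ for smooth $\phi$, locally uniformly in $z$ and uniformly in $a$.

We apply Appendix A with $R=\lfloor r/\delta\rfloor$, $\Lambda^a=hL_h^a$ and $\Lambda=\Lambda^{a^h}$. On compact subsets of $O$ the mean lattice jump is $O(\delta)$. All the kernels are therefore admissible once $r$, and then $h$, are small.

### Step 1. A limiting Markov family

By (A3) and the Burkholder and Gronwall inequalities, each moment of order $k'$ of $\sup_s|Y_s|$ under $\mathsf P_z^h$ is at most $C_{k'}(1+|y|^{k'})$. In particular,
$$
|g_l^h|\le Cc_l(1+|y|^k).
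$$
If $z_h\to z$, the laws $\mathsf P^h_{z_h}$ are tight, and every limit is a control from $z$. This is the standard consequence of local consistency [10, Chapter 10]. It uses no optimality.

For each rational $S\in(0,T)$, choose countably many bounded continuous functionals $\Psi$ of the restriction of $(Y,\nu)$ to $[S,T]$ that determine its law. The function $w^h(z)=\mathsf E_z^h\Psi$ satisfies $\Lambda w^h=0$ for $t+h\le S$.

Iterating Lemma A.3 bounds the oscillation of $w^h$ on a cylinder of physical radius $r$ by $C(r+\delta)^\alpha$ for some $\alpha>0$. The bound is locally uniform in $[0,S)\times O$. By a diagonal argument, all these functions converge locally uniformly along one subsequence.

Along this subsequence, any two limits of $\mathsf P^h_{z_h}$ with $z_h\to z$ agree on $[S,T]$ for every rational $S\in(t,T)$. They therefore coincide. Call the limit $\mathsf P_z$. This proves assertion 2. Since the limit does not depend on the approximating points, $z\mapsto\mathsf P_z$ is continuous. The moment bounds and the summability of $(c_l)$ give assertion 1.

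Let $t\le s<S$, and let $\Theta$ be a bounded continuous functional of the past up to $s$. Apply the Markov property of the chain at the first grid time not less than $s$. Since $Y_s\in O$ almost surely under $\mathsf P_z$, we can pass to the limit and obtain
$$
\mathsf E_z[\Theta\Psi]=\mathsf E_z\big[\Theta\,\mathsf E_{Z_s}\Psi\big].
$$
Letting $S\downarrow s$ shows that the family is Markov.

### Step 2. The limiting control is a feedback

Put $\mu_n(z)=n\,\mathsf E_z\int_t^{t+1/n}\nu_s\,ds$. For $\chi\in C(\mathcal A)$, the Markov property gives
$$
\mu_n(Z_s)(\chi)=\mathsf E_z\Big[n\int_s^{s+1/n}\nu_r(\chi)\,dr\ \Big|\ \mathcal F_s\Big].
$$
The variable $\nu_s(\chi)$ is $\mathcal F_s$-measurable. Lebesgue's differentiation theorem and Jensen's inequality therefore show that $\mu_n(Z_s)(\chi)\to\nu_s(\chi)$ in $L^1(ds\otimes\mathsf P_z)$.

By Krylov's estimate, the occupation measures
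$$
\rho_z(E)=\mathsf E_z\int_t^T1_E(Z_s)\,ds
$$
are absolutely continuous. A family of measures dominated by a $\sigma$-finite measure has a countable subfamily with the same common null sets [5]. Hence one countable mixture $\rho$ of the $\rho_z$ dominates all of them.

The sequence $\mu_n$ is Cauchy in $\rho$-measure, so a subsequence converges $\rho$-a.e. At every $z$, let $\mu(z)$ be a cluster point of this subsequence, chosen in a Borel way. Then $\nu_s=\mu(Z_s)$ holds $ds\otimes\mathsf P_z$-a.e. for every $z$.

### Step 3. Twice differentiability

We use the parabolic Alexandrov theorem [7, Appendix 2]: a continuous function that is convex in $y$ and monotone in $t$ is twice differentiable almost everywhere.

Fix $\vartheta$ with $\sum|\vartheta_l|c_l<\infty$. Fix a small closed cylinder $\mathcal Q\subset(0,T)\times O$ that is the limit of lattice cylinders $Q^*$. For suitable constants $C_0,C_1$, Lemma A.2 applies to both functions $(C_0\pm g_\vartheta^h)/(C_1h)$.

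Let $E$ be the set of subsequential limits of grid points of $Q^*$ at which both functions are touched. Then $|E|\ge(1-2\eta)|\mathcal Q|$. In physical variables the touching paraboloids have bounded coefficients, so we can pass to the limit. For each $z\in E$ we obtain
$$
P_z^\pm(s,y')=\pm M_1(s+\lambda|y'|^2)+\text{an affine function of }y',
$$
with $P_z^-\le g_\vartheta\le P_z^+$ on $\mathcal Q\cap\{s\ge t\}$ and equality at $z$.

Let $\omega$ be a continuous increasing modulus of continuity in time for both functions $g_\vartheta\pm M_1s$ on $\mathcal Q$. Define
$$
\phi^-=\sup_{z\in E}\big[P_z^--\omega((t-s)^+)\big],\qquad
\phi^+=\inf_{z\in E}\big[P_z^++\omega((t-s)^+)\big].
$$
Then $\phi^-\le g_\vartheta\le\phi^+$ on $\mathcal Q$, with equality on $E$. The functions $M_1(s+\lambda|y'|^2)\mp\phi^\pm$ are continuous, convex in $y'$ and nondecreasing in $s$. Thus $\phi^\pm$ are twice differentiable a.e.

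At a parabolic density point of $E$ where both are twice differentiable, their Taylor polynomials agree. So $g_\vartheta$ is twice differentiable there. Letting $\eta\to0$ shows that $g_\vartheta$ is twice differentiable a.e.

Now let $\vartheta$ be a sequence of independent standard normal variables. Almost surely $\sum|\vartheta_l|c_l<\infty$. Call $z_0\in(0,T)\times O$ *regular* if $g_\vartheta$ is twice differentiable at $z_0$ almost surely. By Fubini's theorem, almost every point is regular. With finitely many components, regularity means that $g$ is twice differentiable.

At a regular point, the sequences $\vartheta$ for which $g_\vartheta$ is twice differentiable form a linear space $\mathcal S$ of full Gaussian measure. Translation by an element of $\ell^2$ preserves null sets, by the Cameron–Martin theorem. Hence $\ell^2\subset\mathcal S$. For $\vartheta\in\mathcal S$ put
$$
H_\vartheta(a)=(L^ag_\vartheta+f_\vartheta^a)(z_0).
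$$

For $v\in\ell^2$, the variable $\sum\vartheta_lv_l$ is centered normal with variance $|v|^2$. Therefore
$$
\Pr\Big(\Big|\sum\vartheta_lv_l\Big|\le K\Big)\ge\frac12\quad\Longrightarrow\quad|v|\le2K.\tag{10}
$$

### Step 4. No action is profitable at a regular point

Fix a regular point $z_0$, and put $p=\nabla G(z_0,g(z_0))$. We show that $H(z_0,\cdot)=H_p\le0$.

Place the lattice origin so that $Q^*=Q_R(z_h)$, where $z_h$ is a grid point nearest to $z_0$. In this step and in Step 6, $o(1)$ denotes a quantity that vanishes when first $h\to0$ and then $r\to0$.

For $\vartheta\in\mathcal S$, let $\Pi_\vartheta$ be the Taylor polynomial of $g_\vartheta$ at $z_0$. Put
$$
w_\vartheta=h^{-1}\Big(g_\vartheta^h-\Pi_\vartheta+\max_{Q_{5R}}|g_\vartheta^h-\Pi_\vartheta|\Big).
$$
Assertion 1 and local consistency give, uniformly in the point and in $a$,
$$
0\le w_\vartheta\le o(1)R^2\ \text{ on }Q_{5R},\qquad
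\Lambda^aw_\vartheta=D_\vartheta^a-H_\vartheta(a)+o(1)\ \text{ on }Q_{4R}.\tag{11}
$$

Suppose that $H_p(a_*)=4c_0>0$ for some action $a_*$.

*The action is profitable to first order at many points.* Since $D^{a^h}=0$, (11) bounds $\Lambda w_p$ independently of small $r$ and $h$. Apply Lemma A.1 on $Q^*$ with $M=c_0/B$. Together with (7), it gives $\Lambda^{a_*}w_p\ge-c_0$ on a fraction at least $c_1>0$ of $Q^*$. The constant $c_1$ does not depend on $r$ or $h$. By (11), these points satisfy
$$
\langle p,D^{a_*}\rangle\ge2c_0.\tag{12}
$$

*The vector $D^{a_*}$ is bounded at most points.* Fix $0<\eta<c_1/8$. Choose $K$ such that $\max_a|H_\vartheta(a)|\le K-1$ with probability at least $1-\eta$. By (11) and Fatou's lemma, for small $r$ and then small $h$, the inequalities
$$
w_{\pm\vartheta}\le KR^2,\qquad |\Lambda^aw_{\pm\vartheta}\mp D_\vartheta^a|\le K\quad\text{for all }a
$$
hold throughout the cylinders in (11) with probability at least $1-2\eta$.

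For such $\vartheta$, Lemma A.2 applies to $w_{\pm\vartheta}/K$. It gives
$$
|D_\vartheta^{a_*}|\le K_1:=K\big(1+BM(d,\kappa,\eta)\big)
$$
outside a fraction $2\eta$ of $Q^*$. By Fubini's theorem and Markov's inequality, all but a fraction $8\eta$ of the points $z\in Q^*$ satisfy $\Pr(|D_\vartheta^{a_*}(z)|\le K_1)\ge1/2$. At these points (10) gives
$$
|D^{a_*}|\le2K_1.\tag{13}
$$

Since $8\eta<c_1$, some $z\in Q^*$ satisfies both (12) and (13). The constant $K_1$ does not depend on $r$ or $h$. Continuity of $\nabla G$ at $(z_0,g(z_0))$ now gives
$$
G(z,g^h+hD^{a_*})-G(z,g^h)=h\big(\langle p,D^{a_*}\rangle+o(1)\big)\ge c_0h.
$$
This contradicts (9).

### Step 5. Verification

Let $z_0$ be regular and let $\mathsf P$ be a control from $z_0$. Put
$$
\Delta_\varepsilon=\mathsf E\Big[\int_{t_0}^{t_0+\varepsilon}f^{\nu_s}(Z_s)\,ds+g(Z_{t_0+\varepsilon})\Big]-g(z_0),\qquad
\bar\nu=\frac1\varepsilon\,\mathsf E\int_{t_0}^{t_0+\varepsilon}\nu_s\,ds.
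$$
For $\vartheta\in\mathcal S$ we claim that
$$
\sum_l\vartheta_l\Delta_{\varepsilon,l}=\varepsilon\int H_\vartheta\,d\bar\nu+o(\varepsilon),\quad\text{uniformly in }\mathsf P.\tag{14}
$$
Indeed, the moments of order $k'$ of $\sup_{s\le t_0+\varepsilon}|Y_s-y_0|$ are $O(\varepsilon^{k'/2})$, uniformly in $\mathsf P$. Twice differentiability and polynomial growth give $\mathsf E|(g_\vartheta-\Pi_\vartheta)(Z_{t_0+\varepsilon})|=o(\varepsilon)$. Itô's formula for $\Pi_\vartheta$ and continuity of the data then give (14).

By (14) and (10), $|\Delta_\varepsilon|\le C\varepsilon$ for small $\varepsilon$, uniformly in $\mathsf P$. Hence, by Step 4,
$$
J_\varepsilon(z_0;\mathsf P)-V(z_0)=\langle p,\Delta_\varepsilon\rangle+o(\varepsilon)=\varepsilon\int H_p\,d\bar\nu+o(\varepsilon)\le o(\varepsilon).
$$
This proves (2) at every regular point.

Next take $\mathsf P=\mathsf P_{z_0}$ and $\varepsilon=1/n$. The Markov property gives $\Delta_\varepsilon=0$, and $\bar\nu=\mu_n(z_0)$. Since $\mu(z_0)$ is a cluster point of these measures, (14) gives
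$$
\int H_\vartheta\,d\mu(z_0)=0\qquad\text{for all }\vartheta\in\ell^2.
$$
Taking for $\vartheta$ the coordinate vectors and $p$ proves assertion 3. It also shows that $\mu(z_0)$ is carried by the maximizers of $H(z_0,\cdot)$.

### Step 6. Convergence of the actions

Return to the setting of Step 4, and put $\tilde w=\max_{Q_{5R}}w_p-w_p$. By (11) and $H_p\le0$,
$$
0\le\tilde w\le o(1)R^2,\qquad \Lambda\tilde w=H_p(a^h)+o(1)\le o(1).
$$
So there is a positive $\varepsilon'=o(1)$ such that Lemma A.2 applies to $\tilde w/\varepsilon'$. For each $\eta>0$, it gives $H_p(a^h)\ge-o(1)$ outside a fraction $\eta$ of $Q^*$. The average of $|H(z_0,a^h(z))|$ over $z\in Q^*$ is therefore $o(1)$.

The map $z\mapsto H(z,\cdot)\in C(\mathcal A)$ is measurable, and hence approximately continuous a.e. At almost every $z_0$, the average of
$$
F_h(z)=\min\{1,|H(z,a^h(z))|\}
$$
over the corresponding physical cylinder is thus $o(1)$. By Lebesgue's differentiation theorem, every weak-* limit of $F_h$ vanishes. Since $F_h\ge0$, it follows that $F_h\to0$ in $L^1_{\rm loc}$.

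Every subsequence now has a further subsequence along which $H(z,a^h(z))\to0$ a.e. Where the maximizer is unique, compactness of $\mathcal A$ gives $a^h(z)\to\hat a(z)$ along it. This proves assertion 4. ∎

## Appendix C. Proof of Theorem 2

We use a bootstrap in the manner of Strang [19]. The triangular structure of the error equation is the cancellation also used in [3].

**A linear estimate.** Let $q_0$ be a symmetric kernel that satisfies the conditions in (A4), and let $L_0$ be the corresponding operator $L_h$. Let $w$ be finitely supported and $\ell^2$-valued, with $w(T,\cdot)=0$. For $1<\ell<\infty$, the $L^\ell$ norm of its second spatial difference quotients over $[t,T]$ is at most
$$
C\|L_0w\|_{L^\ell([t,T))},\tag{15}
$$
where norms are grid sums with weight $h\delta^d$, and $C$ is independent of the mesh.

To see this, extend $L_0w$ by zero outside $[t,T)$ and solve backwards. Up to the factor $h/\delta^2$, the relevant Fourier multipliers are
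$$
\frac{(e^{i\xi_l}-1)(e^{i\xi_{l'}}-1)}{1-e^{i\omega}\hat q_0(\xi)}.
$$
We have $1-\hat q_0\ge c|\xi|^2$ and $\hat q_0\ge-1+2\kappa$. The modulus of the denominator is therefore at least $c(|\omega|+|\xi|^2)$ on $[-\pi,\pi]^{d+1}$.

Since $\hat q_0$ is even, the multiplier remains bounded after applying any product of distinct operators $\omega\partial_\omega$ and $\xi_l\partial_{\xi_l}$. By the Marcinkiewicz multiplier theorem, this implies boundedness on $L^\ell$. Bounded scalar operators on $L^\ell$ extend to Hilbert-valued functions. See [4, 17] for both facts. The bounds are uniform if $\hat q_0$ is multiplied by a damping factor tending to one, which justifies the Fourier representation.

**Pointwise inequalities.** Put $e=g^h-\bar g$. At $z=(t,y)$, let $e_+$, $\nabla e$ and $\nabla^2e$ denote the arrays of values, first difference quotients and second difference quotients of $e(t+h,\cdot)$ at the sites $y+\delta j$ with $|j|_\infty\le2$. Put
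$$
E=|e_+|+|\nabla e|+\delta^\beta,\qquad \varrho=\operatorname{dist}(a^h,\hat a).
$$
Fix a small $\eta>0$, and suppose that
$$
|e_+|+|\nabla e|+|\nabla^2e|\le\eta\qquad\text{for }t\ge t_*.\tag{16}
$$
This holds for $t_*=T-h$.

For the scheme (4), the consistency error $L_h^a\bar g-L^a\bar g$ and its Lipschitz constant in $a$ are $O(\delta^\beta)$. Since $D^{a^h}=0$, for $t\ge t_*$ we have
$$
D^{\hat a}=-(L^{a^h}\bar g+f^{a^h})+(L_h^{\hat a}-L_h^{a^h})e+O(\delta^\beta\varrho).
$$
Thus $|D^{\hat a}|\le C\varrho$. Also $|e(z)|\le|e_+|+Ch$. Using (6) for the lower bound and (9) for the upper bound, we obtain
$$
c\varrho^2-C\varrho\big(|\langle\bar p,\nabla^2e\rangle|+E\big)\le\langle\bar p,D^{\hat a}\rangle\le C\varrho(|e_+|+h).
$$
Consequently,
$$
\varrho\le C\big(|\langle\bar p,\nabla^2e\rangle|+E\big),\qquad |\langle\bar p,D^{\hat a}\rangle|\le C(\eta+\delta^\beta)\varrho.\tag{17}
$$
Moreover, $L_h^{\hat a}e=D^{\hat a}+O(\delta^\beta)$.

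On a small space-time cube around $z_0$, freeze $\bar p$ at $p_0=\bar p(z_0)$. Let $L_0$ be the operator (4) with zero drift and constant covariance $\Sigma(z_0,\hat a(z_0))$. For small $h$ its kernel satisfies (A4) with $\kappa/2$. By (17),
$$
|L_0\langle p_0,e\rangle|\le\epsilon|\nabla^2e|+CE,\qquad
|L_0e|\le C|\nabla^2\langle p_0,e\rangle|+\epsilon|\nabla^2e|+CE.\tag{18}
$$
Here $\epsilon$ can be made arbitrarily small, uniformly in $z_0$, by reducing $\eta$, the cube and $h$.

**Closing the estimate.** Let $\chi$ be a smooth cutoff supported in the cube. By the discrete product rule, (18) holds for $\chi e$, with a larger constant in front of $E$ and with $E$ restricted to the doubled cube. Apply (15) first to $\langle p_0,\chi e\rangle$ and then to $\chi e$. For small $\epsilon$ the terms containing $\epsilon$ are absorbed.

Let $\|\cdot\|_t$ be the supremum, over unit cubes in space, of the grid $L^\ell$ norm over times at least $t$. Write $\partial_h$, $D_\delta$ and $D_\delta^2$ for the difference quotients in time and space. Covering by small cubes gives, for $t\ge t_*$,
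$$
\|D_\delta^2e\|_t+\|\partial_he\|_t\le C\big(\|D_\delta e\|_t+\|e\|_t+\delta^\beta\big).
$$
These norms are finite because $e$ is bounded. For any $\epsilon'>0$ and small $\delta$, the discrete Taylor formula gives
$$
\|D_\delta e\|_t\le\epsilon'\|D_\delta^2e\|_t+C_{\epsilon'}\|e\|_t.
$$
Since $e(T,\cdot)=0$, we also have $\|e\|_t^\ell\le Ch\sum_{s\ge t}\|\partial_he\|_s^\ell$. Gronwall's inequality now bounds all these norms by $C\delta^\beta$, independently of $t_*$.

One grid point has weight comparable to $\delta^{d+2}$. Hence
$$
|e|+|D_\delta e|+|D_\delta^2e|\le C\delta^{\beta-(d+2)/\ell}\qquad\text{for }t\ge t_*.
$$
Choose $\ell$ so that the exponent exceeds $\max\{\beta',0\}$. For small $h$, (16) then holds with $t_*-h$ in place of $t_*$. Backward induction reaches $t_*=0$, and (17) gives the bound on the actions. ∎

## References

[1] T. Björk, M. Khapko, A. Murgoci. On time-inconsistent stochastic control in continuous time. *Finance Stoch.* 21 (2017).

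[2] C. Czichowsky. Time-consistent mean-variance portfolio selection in discrete and continuous time. *Finance Stoch.* 17 (2013).

[3] S. Desmettre. Quantitative convergence of Markov equilibria for time-inconsistent controlled diffusions. arXiv:2610.18376.

[4] L. Grafakos. *Classical Fourier Analysis*, 3rd ed. Springer, 2014.

[5] P. R. Halmos, L. J. Savage. Application of the Radon–Nikodym theorem to the theory of sufficient statistics. *Ann. Math. Statist.* 20 (1949).

[6] N. V. Krylov. *Controlled Diffusion Processes*. Springer, 1980.

[7] N. V. Krylov. *Nonlinear Elliptic and Parabolic Equations of the Second Order*. Reidel, 1987.

[8] N. V. Krylov, M. V. Safonov. A certain property of solutions of parabolic equations with measurable coefficients. *Math. USSR Izv.* 16 (1981).

[9] H.-J. Kuo, N. S. Trudinger. Evolving monotone difference operators on general space-time meshes. *Duke Math. J.* 91 (1998).

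[10] H. J. Kushner, P. Dupuis. *Numerical Methods for Stochastic Control Problems in Continuous Time*, 2nd ed. Springer, 2001. For the martingale problem argument, see also [18, Chapter 11].

[11] F.-H. Lin. Second derivative $L^p$-estimates for elliptic equations of nondivergent type. *Proc. Amer. Math. Soc.* 96 (1986).

[12] Q. Lü, B. Ma, H. Wang. Global well-posedness of fully nonlinear equilibrium HJB equations. arXiv:2612.24784.

[13] Q. Lü, B. Ma, H. Wang. Well-posedness of degenerate equilibrium Hamilton–Jacobi–Bellman equations. arXiv:2612.35173.

[14] T. S. Motzkin, W. Wasow. On the approximation of linear elliptic differential equations by difference equations with positive coefficients. *J. Math. and Phys.* 31 (1953).

[15] J. Y. Nguwi, N. Privault. A constructive approach to existence of equilibria in time-inconsistent stochastic control problems. arXiv:2104.14334.

[16] O. Savin. Small perturbation solutions for elliptic equations. *Comm. Partial Differential Equations* 32 (2007).

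[17] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[18] D. W. Stroock, S. R. S. Varadhan. *Multidimensional Diffusion Processes*. Springer, 1979.

[19] G. Strang. Accurate partial difference methods II: Non-linear problems. *Numer. Math.* 6 (1964).

[20] R. H. Strotz. Myopia and inconsistency in dynamic utility maximization. *Rev. Econ. Stud.* 23 (1955).

[21] Y. Wang. Small perturbation solutions for parabolic equations. *Indiana Univ. Math. J.* 62 (2013).

[22] J. Yong. Time-inconsistent optimal control problems and the equilibrium HJB equation. *Math. Control Relat. Fields* 2 (2012).

[23] Y. Zhang, Z. Jin, J. Wei, G. Yin. Mean-variance portfolio selection with dynamic attention behavior in a hidden Markov model. arXiv:2205.08743.
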